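\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{terminology}[theorem]{Terminology}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Span}{Span}

\title{A linear criterion for comparing smooth neural network architectures}
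\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When does one feedforward architecture, the student, compute the functions of another one, the teacher? We answer this question for arbitrary graphs, in the setting of exact local computation with smooth functions at the nodes. The student computes the generic function of the teacher if and only if it can do so while each of its nodes outputs a fixed linear combination of the teacher's signals. Otherwise, the functions common to both networks satisfy an additional algebraic partial differential equation. The same criterion decides whether the student computes one given GELU network with pairwise independent pre-activations. We draw two consequences:
\begin{enumerate}
\item a generic wide GELU network with $n$ inputs and $L$ hidden layers is computed at width $k$, with arbitrary depth and arbitrary smooth activations, if and only if $k\geq n+L$; if its own width is $m\geq 10k$, the least depth is $\frac mk\big(\Theta(\frac{mL}{k-n})\big)^{L-1}$;
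\item the comparison of two architectures is decidable, and is complete for the existential theory of the reals.
\end{enumerate}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A theory of expressivity should be able to tell which of two architectures computes more. If the nodes may apply arbitrary continuous functions, the Kolmogorov--Arnold theorem \cite{Kol} makes a single finite architecture universal. With smooth ($C^\infty$) functions at the nodes, this no longer happens. Filom, Kording and Farhoodi \cite{FKF} showed that the computed functions then obey algebraic \textit{partial differential equations} (PDEs) determined by the graph. They asked how two different architectures could be compared in terms of their expressive power \cite[\S7, Question 9]{FKF}.

This article gives a necessary and sufficient criterion. The difficulty is that the imitating network may be much larger than the imitated one, and that its node functions are arbitrary and may be chosen after the target is known. Two examples show that an inclusion of graphs is not the answer.

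\begin{example}\label{ex-butterfly}
Compare superpositions of the two forms
$$
G\big(f(s,y),\,g(t,x)\big)\qquad\text{and}\qquad H\big(h_1(s,x,c(x,y)),\,h_2(t,y,c(x,y))\big).
$$
In the second network, $h_1$ can learn about $y$ only through $c$, and $h_2$ can learn about $x$ only through $c$. The node $c$ cannot forward both. Nevertheless, every function of the first form is of the second form: take $c=x+y$, $h_1=f(s,c-x)$ and $h_2=g(t,c-y)$. This is the butterfly of network coding \cite{ACLY}.
\end{example}

\begin{example}\label{ex-inverse}
A deep network can compute $\sum_{v=1}^m\sigma_v(a_vx+b_vy)$ one term at a time. The obvious method needs width four: two neurons carry $x$ and $y$, one evaluates a term, and one holds the partial sum. Near a generic point, width three is enough. Two neurons evaluate two of the terms, thereby overwriting $x$ and $y$. In the next layer, the third neuron adds these terms to the sum while the first two apply the local inverses $\sigma_v^{-1}$, which restores a linear coordinate system.
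\end{example}

A network can therefore mix the signals of another one linearly, evaluate its node functions, and solve equations involving them. Special node functions allow more. For instance, $e^{x+y}+e^x=\exp(x+\log(1+e^y))$, although a general sum $f(x+y)+g(x)$ is not a function of any expression $x+\tau(y)$. We shall prove that for generic node functions, and also for the GELU activation, the three operations just named account for every imitation that is possible.

\subsection{Statements of main results}

\begin{terminology}\leavevmode
\begin{itemize}
\item An \textbf{architecture} is a finite acyclic directed graph whose sources are the inputs $x_1,\dots,x_n$. The other vertices are \textbf{nodes}, and one of them is the output. Each node is either \textbf{free}, and applies an arbitrary smooth function to the outputs of its predecessors, or \textbf{linear}, and applies an affine one. This covers both regimes of \cite{FKF}: in one all nodes are free, and in the other a neuron is a linear node followed by a free node with a single input.
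\item A \textbf{student} $\cS$ is any architecture. A \textbf{teacher} $\cT$ is an architecture on the same inputs in which the weights of the linear nodes have been fixed to arbitrary real values. They generate a field $\Q(\cT)$. The set of free nodes of $\cT$ is denoted by $V$ and is ordered compatibly with the edges.
\item Let $E$ be the real vector space with basis $e_1,\dots,e_n$ and $e_v$ $(v\in V)$. For $b\in E$, the \textbf{signal} $b(y)$ is obtained by substituting $x_i$ for $e_i$, and the output $y_v$ of $v$ for $e_v$. After eliminating the linear nodes and absorbing their biases, the teacher reads
\begin{equation}\label{teacher}
y_v=f_v\big(z_{v1}(y),z_{v2}(y),\dots\big),\qquad F=z_{\out}(y)+\text{const},
\end{equation}
with $z_{vj},z_\out\in E$. We assume that for each $v$ some $z_{vj}$ is non-zero; otherwise $y_v$ is constant and $v$ can be deleted.
\item Given real numbers $a_{vj}$, called \textbf{slopes}, and a subset $A\subseteq V$, we put
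$$
\eps_v=e_v-\sum_ja_{vj}z_{vj},\qquad I_A=\Span\{\eps_v: v\in A\},\qquad E_A=\Span\{e_v,z_{vj}: v\in A\}.
$$
Thus $E_A$ consists of the signals entering or leaving the nodes of $A$, and $I_A\subseteq E_A$ consists of the linearized equations of these nodes.
\item An \textbf{algebraic PDE} is a polynomial relation among the partial derivatives of positive order of $F$.
\end{itemize}
\end{terminology}

\begin{definition}\label{def-sim}
A \textbf{linear simulation} of $\cT$ by $\cS$ consists of slopes, a vector $b_w\in E$ for each vertex $w$ of $\cS$, and a set $A_w\subseteq V$ for each node $w$ of $\cS$, empty if $w$ is linear. We require $b_{x_i}=e_i$, $b_\out=z_\out$, and for each node $w$
\begin{equation}\label{sim}
\R b_w+E_{A_w}\subseteq U_w+I_{A_w},\qquad\text{where } U_w=\Span\{b_{w'}: w'\to w\}.
\end{equation}
We write $\cT\preceq\cS$ if a linear simulation exists.
\end{definition}

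In words, $w$ may use the equations of the nodes in $A_w$ provided that, together with its inputs, they determine all signals appearing in them. In Example \ref{ex-butterfly} one has $b_c=e_x+e_y$ and $A_c=\emptyset$. At an inverting neuron of Example \ref{ex-inverse} one has $A_w=\{v\}$, $U_w=\R e_v$ and $b_w=z_{v1}$, and \eqref{sim} says that the slope is non-zero. Notice that no functions occur in Definition \ref{def-sim}.

\begin{theorem}\label{main}
For any teacher $\cT$ and any student $\cS$, exactly one of the following holds.
\begin{enumerate}[\rm(a)]
\item $\cT\preceq\cS$. In this case there is a non-zero polynomial $\Psi$ in the first derivatives of the functions $f_v$ such that, whenever $\Psi\neq0$ at a point $\bp$, the student computes $F$ near $\bp$ with each vertex $w$ outputting $b_w(y)$ up to an additive constant.
\item Some algebraic PDE is satisfied by every function that both $\cT$ and $\cS$ compute, but not by every function that $\cT$ computes.
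\end{enumerate}
\end{theorem}

One function is enough to tell the two cases apart, and it may come from a standard activation. Recall that GELU is $\sigma(t)=tH(t)$, where $H$ is the standard normal distribution function.

\begin{theorem}\label{main-single}
Let $F$ be computed by $\cT$ as in \eqref{teacher}, and let $\cS$ be any student.
\begin{enumerate}[\rm(i)]
\item Suppose the derivatives of all positive orders of the $f_v$, at the arguments they receive when $\mathbf{x}=\bp$, are algebraically independent over $\Q(\cT)$. Then $\cS$ computes $F$ near $\bp$ if and only if $\cT\preceq\cS$.
\item Suppose each free node $v$ applies GELU to a single input $\zeta_v$, and the gradients $\nabla\zeta_v$ are non-zero and pairwise non-parallel at some point. Then $\cS$ computes $F$ on some non-empty open set if and only if $\cT\preceq\cS$.
\end{enumerate}
\end{theorem}

The node functions of the student remain arbitrary in (ii). Our first application determines the price in depth of making a multi-layer perceptron narrow.

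\begin{theorem}\label{main-width}
Let $n,L\geq2$ and $m\geq10k$. Let $F$ be computed by a fully connected GELU network with $n$ inputs, $L$ hidden layers of width $m$ and a linear output, whose weights and biases lie outside a set of measure zero. Consider fully connected networks with hidden layers of width at most $k$ and a linear output, in which every neuron has its own smooth activation. Such a network computes $F$ on a non-empty open set, at some depth, if and only if
$$k\geq n+L.$$
In that case, the least number $D$ of hidden layers satisfies
\begin{equation}\label{tradeoff}
\frac mk\left(\frac{mL}{100\,(k-n)}\right)^{L-1}\leq D\leq\frac mk\left(\frac{40\,mL}{k-n}\right)^{L-1}.
\end{equation}
\end{theorem}

So no finite width reproduces all GELU networks, even with two inputs. Dividing the width by ten, when this is possible at all, raises the depth from $L$ to at least $(L/10)^{L-1}$.

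The second application concerns the comparison problem itself. The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations in real numbers. It lies between NP and PSPACE.

\begin{theorem}\label{main-complexity}
For architectures all of whose nodes are free and have fewer than $n$ inputs, deciding whether $\cT\preceq\cS$ is $\exists\R$-complete. Moreover, there is such a pair with $\cT\not\preceq\cS$ for which every algebraic PDE satisfied by all functions of $\cS$ is satisfied by all functions of $\cT$.
\end{theorem}

The last statement shows that two architectures cannot be compared merely by comparing their PDE constraints.

\subsection{Related work}
Differential constraints on superpositions go back to Hilbert and Ostrowski. Particular composition schemes were characterized by Buck \cite{Buck}, and trees with distinct inputs in \cite{FFJK,FKF}. Beloshapka \cite{Bel18} constructs the equations of schemes built from univariate functions and addition. These works describe one architecture at a time. Abelson \cite{Abe} obtained necessary conditions for computability by smooth networks from ranks of matrices of derivatives. Identifiability theorems such as \cite{Fef,VB} do compare two networks, but both use the same prescribed activation. We know of no earlier criterion, or decision procedure, for an arbitrary pair of graphs.

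For approximation, a width slightly above $n$ suffices \cite{HS,KL}. Lu et al.\ \cite{Lu} asked whether narrow networks must be very deep to approximate wide ones, and Vardi, Yehudai and Shamir \cite{VYS} answered negatively for ReLU. The latter paper also represents wide ReLU networks exactly, with width $O(n+L)$ and depth exponential in $L$ \cite[\S5]{VYS}. Our upper bound refines that construction. Theorem \ref{main-width} shows that both of its costs are unavoidable for GELU. This contrasts with ReLU on a cube, where width $n+3$ already gives exact representations \cite{Han}.

Several of our tools come from elsewhere. Varying the constituent functions of a superposition leads to the linear superpositions of Vitushkin and Henkin \cite{VH}. Lemma \ref{cover} is an instance of the additivity of characteristic varieties of modules over rings of differential operators; see \cite{Bel26} for a link between superpositions and characteristic sets of equations with constant coefficients. The passage from pairwise to joint independence by commutators in \S\ref{sec-gelu} is the device behind Ribet's lemma \cite{Rib}. The form of \eqref{tradeoff} and the use of nested time intervals are modeled on the pebbling bounds of Lengauer and Tarjan \cite{LT}. Charging memory for values that are used before being recomputed is familiar from cryptography \cite{DKW}, where pebble games with stored linear combinations have also been considered \cite{Alw}. In those models the restriction to black-box access is an assumption, whereas here it has to be proved. Finally, \S\ref{sec-complexity} adapts a reduction from matroids to index coding \cite{ESG} and relies on \cite{KMM}.

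\subsection{Outline of the paper}
Theorems \ref{main} and \ref{main-single} are proven in \S\ref{sec-existence}, Theorem \ref{main-width} in \S\ref{sec-width}, and Theorem \ref{main-complexity} in \S\ref{sec-complexity}. Concluding remarks and open questions follow in \S\S\ref{sec-conclusion},\ref{sec-future}. Three lemmas of differential algebra are proven in Appendix \ref{Proofs}.

\section{Existence of linear simulations}\label{sec-existence}

\subsection{From a linear simulation to a computation}\label{sec-suff}
Since $I_A\subseteq E_A$, condition \eqref{sim} is equivalent to the two conditions
\begin{equation}\label{sim2}
b_w\in U_w+E_{A_w},\qquad E_{A_w}=(U_w\cap E_{A_w})+I_{A_w}.
\end{equation}
The first does not involve the slopes. The second persists, as the slopes vary, for as long as a certain minor does not vanish. Given a linear simulation, let $\Psi$ be the product of these minors over all $w$. It is a non-zero polynomial in the slopes.

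Suppose $\Psi\neq0$ when $a_{vj}$ is the $j^{\rm th}$ partial derivative of $f_v$ at the argument it receives for $\mathbf{x}=\bp$. We claim that near $\bp$ each $b_w(y)$ is a smooth function of the signals $b_{w'}(y)$ with $w'\to w$. For a linear node it is a linear function of them, as $b_w\in U_w$. For a free node, write $A=A_w$, and let $\eta(\mathbf{x})\in E_A^*$ be the functional $b\mapsto b(y(\mathbf{x}))$. Near $\eta(\bp)$ consider the map
$$
\Theta:\ \xi\in E_A^*\ \longmapsto\ \Big(\xi|_{U_w\cap E_A},\ \big(\xi(e_v)-f_v(\xi(z_{v1}),\xi(z_{v2}),\dots)\big)_{v\in A}\Big).
$$
The components of its differential at $\eta(\bp)$ span $(U_w\cap E_A)+I_A=E_A$. Hence $\Theta$ is an immersion there and has a smooth local left inverse. By \eqref{teacher}, $\Theta(\eta(\mathbf{x}))=(\eta(\mathbf{x})|_{U_w\cap E_A},0)$, which is linear in the inputs of $w$. So $\eta(\mathbf{x})$ is a smooth function of these inputs, and by \eqref{sim2} so is $b_w(y)$. This establishes the assertion made in Theorem \ref{main}(a).

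\subsection{Linearizing a computation}\label{sec-lin}
For the converse we pass to Taylor series. Let $\mathbf{R}\supseteq\R$ be a real closed field. A \textit{formal computation} assigns power series over $\mathbf{R}$ without constant terms to the free nodes of $\cT$ and $\cS$, and weights in $\mathbf{R}$ to the linear nodes of $\cS$, in such a way that the two outputs coincide. A smooth computation near $\bp$ gives one over $\R$: move $\bp$ to the origin and subtract from each signal its value there.

Fix a formal computation. The signals $y_v$ of the teacher and $g_w$ of the student lie in the fraction field $K$ of $\mathbf{R}[[x_1,\dots,x_n]]$, which carries the derivations $\partial_1,\dots,\partial_n$. We write $\dd h=\sum_i\partial_ih\,\dd x_i$. For a subspace $W$ of the $K$-vector space of such forms, let $C(W)$ be the subfield $\{h:\dd h\in W\}$.

A \textit{variation} is a derivation $\delta$ of $K$ that commutes with the $\partial_i$ and annihilates the $x_i$ and $\Q(\cT)$. Variations form a Lie algebra. Let $\bu=(u_1,\dots,u_r)$ be a tuple, possibly empty, whose differentials are a basis of $W$. For $h\in C(W)$ write $\dd h=\sum_ph_p\,\dd u_p$ and set
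$$
\delta^{\bu}h=\delta h-\sum_ph_p\,\delta u_p.
$$
One should think of $h$ as a function of $\bu$, and of $\delta^\bu h$ as the change in that function. These definitions apply equally to any extension of $K$ with commuting derivations $\partial_i$, and so does the next lemma.

\begin{lemma}\label{vertical}
The map $\delta^\bu$ is a derivation of $C(W)$ into itself, and $[\delta_1,\delta_2]^\bu=[\delta_1^\bu,\delta_2^\bu]$.
\end{lemma}

We now use the slopes $a_{vj}=(\partial_jf_v)(z_{v1}(y),\dots)\in K$. By triangularity, the $e_i$ and $\eps_v$ form a basis of $K\otimes E$. Denote the $\eps_s$-coordinate of $z$ by $[z]_s$. For a derivation $\delta$, let $z\mapsto z(\delta y)$ be the $K$-linear map with $e_i\mapsto\delta x_i$ and $e_v\mapsto\delta y_v$. The chain rule says that $\eps_v(\partial_iy)=0$, so the $e_i$-coordinate of $z\in E$ is $\partial_i(z(y))$. We say that a variation \textit{moves only} $s\in V$ if $\eps_v(\delta y)=0$ for all $v\neq s$. In that case, for $z\in E$ with coefficients in $\Q(\cT)$,
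\begin{equation}\label{moves}
\delta(z(y))=z(\delta y)=[z]_s\,\eps_s(\delta y).
\end{equation}

For a free node $w$ of $\cS$, let $W_w$ be the span of the $\dd g_{w'}$ with $w'\to w$. Let $\bu_w$ be a subfamily of these $g_{w'}$ whose differentials are a basis of $W_w$, and put
$$
A_w=\{v\in V:\ \dd(z_{vj}(y))\in W_w\text{ for all }j\}.
$$
For a linear node put $A_w=\emptyset$. To each node $w$ we attach finitely many \textit{relations}
\begin{equation}\label{relation}
\dd h=\sum_{w'\to w}c_{w'}\,\dd g_{w'}.
\end{equation}
At a linear node there is one, in which $h=g_w$ and the $c_{w'}$ are the weights. At a free node there is one with $h=g_w$, and one with $h=z(y)$ for each generator $z=e_v,z_{vj}$ of $E_{A_w}$. All these $h$ lie in $C(W_w)$, and \eqref{relation} is the expansion of $\dd h$ in the basis $\dd\bu_w$. The \textit{error} of a relation $\rho$ under a variation is
$$
\mathrm{err}_\rho(\delta)=\delta h-\sum_{w'}c_{w'}\,\delta g_{w'}.
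$$
It equals $\delta^{\bu_w}h$ at a free node and $\sum_{w'}(\delta c_{w'})\,g_{w'}$ at a linear node.

\begin{lemma}\label{reduction}
Suppose $\cT\not\preceq\cS$. Then there are a node $s\in V$ and elements $\mu_\rho\in K$, indexed by the relations attached to nodes $w$ with $s\notin A_w$, such that
\begin{equation}\label{identity}
\eps_s(\delta y)=\sum_\rho\mu_\rho\,\mathrm{err}_\rho(\delta)
\end{equation}
for every variation $\delta$, of $K$ or of an extension of $K$, that moves only $s$.
\end{lemma}

\begin{proof}
For each $s\in V$ consider the following linear system over $K$, with one unknown $\beta_w$ for each vertex of $\cS$. It contains the equations $\beta_{x_i}=0$ and $\beta_\out-[z_\out]_s=0$. For each relation \eqref{relation} at a node $w$ with $s\notin A_w$, it contains the equation
$$
\beta_w-\sum_{w'}c_{w'}\beta_{w'}=0\quad\text{if }h=g_w,\qquad\qquad [z]_s-\sum_{w'}c_{w'}\beta_{w'}=0\quad\text{if }h=z(y).
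$$

Assume that each system has a solution $\beta^{(s)}$, and define
$$
b_w=\sum_i(\partial_ig_w)\,e_i+\sum_{s\in V}\beta_w^{(s)}\eps_s\in K\otimes E.
$$
Then $b_{x_i}=e_i$ and $b_\out=z_\out$. For a relation at $w$, consider the vector $b_w-\sum c_{w'}b_{w'}$ or $z-\sum c_{w'}b_{w'}$, as the case may be. Its $e_i$-coordinates vanish by \eqref{relation}, and its $\eps_s$-coordinates vanish for $s\notin A_w$. It therefore lies in $I_{A_w}$, and \eqref{sim} holds over $K$. The field $K$ can be ordered, by the sign of the lexicographically lowest term of a series, so it has a real closure containing $\R$. The existence of a linear simulation is a first order statement whose parameters are the weights of $\cT$. By the Tarski--Seidenberg transfer principle \cite[\S5.2]{BCR} it holds over $\R$, contrary to the hypothesis.

Hence the system is inconsistent for some $s$. Some $K$-linear combination of its left-hand sides is then the constant $1$; let $\mu_\rho$ be the coefficients of the equations coming from relations. Let $\delta$ move only $s$. In each left-hand side, substitute $\delta g_w$ for $\beta_w$ and multiply the constant term by $\eps_s(\delta y)$. The combination becomes $\eps_s(\delta y)$. By \eqref{moves}, the input and output equations give zero and the equation of $\rho$ gives $\mathrm{err}_\rho(\delta)$.
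\end{proof}

Identity \eqref{identity} says that a change of $f_s$ is always visible at nodes of the student that do not know the arguments of $f_s$. We show in two ways that this is impossible.

\subsection{Generic node functions}

\begin{lemma}\label{cover}
Let $W_1,\dots,W_q$ be subspaces of forms, let $\mu_1,\dots,\mu_q\in K$, and let $u\in K$ be a non-zero element with $\dd u\notin W_i$ for all $i$. Then only finitely many powers $u^N$ belong to $\mu_1C(W_1)+\dots+\mu_qC(W_q)$.
\end{lemma}

\begin{proposition}\label{generic}
If there is a formal computation in which the coefficients of positive degree of the $f_v$ are algebraically independent over $\Q(\cT)$, then $\cT\preceq\cS$.
\end{proposition}

\begin{proof}
We first observe that $z(y)$ has a non-zero gradient at the origin for each non-zero $z\in E$ with coefficients in $\Q(\cT)$. This is clear if $z$ involves only inputs. Otherwise, induct on the last node $v$ occurring in $z$. The gradient is an affine function of the linear coefficients of $f_v$, and it is not constant because some $z_{vj}(y)$ has a non-zero gradient. It is thus non-zero by algebraic independence.

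Suppose $\cT\not\preceq\cS$ and take $s$ as in Lemma \ref{reduction}. For a rational vector $\gamma$ put $u=\sum_j\gamma_jz_{sj}(y)$. Each of the conditions $\dd u=0$, and $\dd u\in W_w$ for a free node with $s\notin A_w$, defines a proper subspace of such vectors. Choose $\gamma$ outside all of them.

Let $N\geq1$. By algebraic independence there is a derivation of $\mathbf{R}$ over $\Q(\cT)$ which, applied to coefficients, sends $f_s(t_1,t_2,\dots)$ to $(\sum_j\gamma_jt_j)^N$ and every other $f_v$ to zero. Applied to coefficients, it also defines a variation $\delta$ of $K$. The chain rule gives $\eps_v(\delta y)=(\delta f_v)(z_{v1}(y),\dots)$. Thus $\delta$ moves only $s$, and $\eps_s(\delta y)=u^N$.

By Lemma \ref{vertical}, the errors at a free node $w$ lie in $C(W_w)$. The error at a linear node lies in $\sum_{w'}g_{w'}C(0)$. So \eqref{identity} places all powers $u^N$ in one fixed sum of the kind considered in Lemma \ref{cover}, a contradiction.
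\end{proof}

\begin{proof}[Proof of Theorem \ref{main-single}(i)]
One implication is Proposition \ref{generic}. Conversely, if a linear simulation exists, the transfer principle provides one with entries algebraic over $\Q(\cT)$. The coefficients of its polynomial $\Psi$ are then algebraic over $\Q(\cT)$. Hence $\Psi\neq0$ at $\bp$, and \S\ref{sec-suff} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $P_r$ be the real affine space of Taylor coefficients of degrees $1,\dots,r$ of the $f_v$. Let $\pi_r$ be the polynomial map sending them to the derivatives of orders $1,\dots,r$ of $F$. The corresponding derivatives of the functions computed by $\cS$ form a semi-algebraic set $Y_r$. Put $Z_r=\pi_r^{-1}(Y_r)$.

If $\cT\preceq\cS$, then each $Z_r$ is dense in $P_r$ by \S\ref{sec-suff}, and (b) fails by continuity. It remains to derive (b) from $\cT\not\preceq\cS$.

Suppose every $Z_r$ has an interior point. Pick a point of $Z_r$ with coordinates algebraically independent over $\Q(\cT)$, together with a student matching it to order $r$. As $r$ varies, each Taylor coefficient and each weight of the student runs through a sequence of real numbers. This sequence defines an element of a non-principal ultrapower $\mathbf{R}$ of $\R$. Each coefficient of the two outputs agrees for large $r$, so we get a formal computation over $\mathbf{R}$. Each non-zero polynomial over $\Q(\cT)$ in the teacher's coefficients is non-zero for large $r$. Proposition \ref{generic} now yields $\cT\preceq\cS$.

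So if $\cT\not\preceq\cS$, some $Z_r$ has a dense complement. Let $X=\pi_r(P_r\setminus Z_r)$. The set $\pi_r(Z_r)$ lies in $Y_r$ while $X$ does not meet $Y_r$; hence $\pi_r(Z_r)\subseteq\overline X\setminus X$. For a non-empty semi-algebraic set, $\overline X\setminus X$ has smaller dimension than $X$, and taking Zariski closures preserves dimensions \cite[\S2.8]{BCR}. Therefore some polynomial vanishes on $\pi_r(Z_r)$ but not on $X$. This is the PDE in (b).
\end{proof}

\subsection{GELU networks}\label{sec-gelu}
GELU satisfies an algebraic differential equation, so it cannot be varied freely as above. What replaces this freedom is that the equation has two symmetries that do not commute.

Assume the hypothesis of Theorem \ref{main-single}(ii), take $\mathbf{R}=\R$, and regard the analytic functions $\zeta_v$ as elements of $K$. Their differentials are non-zero and pairwise independent over $K$, at whichever point we expand them. Fix $s\in V$ and abbreviate $\zeta=\zeta_s$, $G=H'(\zeta)$ and $H=H(\zeta)$. These three elements are algebraically independent over $\R$, because the Gaussian is transcendental and, by Liouville's theorem, its primitive is not elementary \cite{Ros}. Define derivations of the field $R=\R(\zeta,G,H)$ over $\R(\zeta)$ by
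$$
\tau_0G=G,\quad\tau_0H=H,\qquad\qquad\tau_1G=0,\quad\tau_1H=1.
$$
Both commute with $\dd/\dd\zeta$, which sends $H$ to $G$ and $G$ to $-\zeta G$. Moreover,
\begin{equation}\label{bracket}
[\tau_1,\tau_0]=\tau_1.
\end{equation}

Let $\widehat K$ be an existentially closed extension of $K$. This means that each finite system of algebraic differential equations over $\widehat K$ that has a solution in some further extension has one in $\widehat K$. Such a field is obtained by adjoining solutions repeatedly and taking unions.

\begin{lemma}\label{pairwise}
Let $\bu$ be a tuple in $K$ such that $\dd\zeta$ and $\dd\bu$ together are independent, and let $\tau\in\{\tau_0,\tau_1\}$. There is a variation $\delta$ of $\widehat K$ annihilating $\R$ with $\delta^\bu=0$ and $\delta^\zeta|_R=\tau$.
\end{lemma}

\begin{proposition}\label{joint}
Let $\bu_1,\dots,\bu_q$ be tuples, each as in Lemma \ref{pairwise}. There is a variation $\delta$ of $\widehat K$ annihilating $\R$ with $\delta^{\bu_i}=0$ for all $i$ and $\delta^\zeta|_R=\tau_1$.
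\end{proposition}

\begin{proof}
Adding the empty tuple, we may assume $q\geq1$. Lemma \ref{pairwise} provides $\delta_1$ for the pair $(\bu_1,\tau_1)$, and $\delta_i$ for the pairs $(\bu_i,\tau_0)$ with $i\geq2$. Set
$$\delta=[\cdots[[\delta_1,\delta_2],\delta_3],\dots,\delta_q].$$
By Lemma \ref{vertical}, $\delta^{\bu_i}$ is an iterated bracket with a zero entry, and $\delta^\zeta|_R=[\cdots[\tau_1,\tau_0],\dots,\tau_0]$. The latter is $\tau_1$ by \eqref{bracket}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-single}(ii)]
Suppose $\cS$ computes $F$ near some point but $\cT\not\preceq\cS$, and take $s$ as in Lemma \ref{reduction}. Apply Proposition \ref{joint} to the tuples $\bu_w$ of the free nodes with $s\notin A_w$, together with the elements $\zeta_v$ for $v\neq s$. Up to real constants, $\zeta_v=z_{v1}(y)$ and $y_v=\sigma(\zeta_v)$, so $\eps_v(\delta y)=\delta^{\zeta_v}y_v$. Hence $\delta$ moves only $s$, and
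$$\eps_s(\delta y)=\tau_1(\zeta H)=\zeta\neq0.$$
All errors in \eqref{identity} vanish: at free nodes because $\delta^{\bu_w}=0$, and at linear nodes because the weights are real. This is a contradiction.

For the converse, by \S\ref{sec-suff} it is enough to show that the slopes $a_v=\sigma'(\zeta_v)$ are algebraically independent over $\R$. For each $s$, let $\delta_s$ be given by Proposition \ref{joint} for the elements $\zeta_v$ with $v\neq s$. It moves only $s$, so it annihilates $\zeta_v$ for $v\leq s$. Thus $\delta_sa_v=\delta_s^{\zeta_v}a_v$ for these $v$. This is $0$ for $v<s$, and is $\tau_1(H+\zeta G)=1$ for $v=s$. The matrix $(\delta_sa_v)$ is therefore invertible, which proves the independence.
\end{proof}

\section{Depth versus width}\label{sec-width}
This section proves Theorem \ref{main-width}. We impose two conditions on the teacher: all square submatrices of its weight matrices are non-singular, and the hypothesis of Theorem \ref{main-single}(ii) holds. The second excludes only a null set. Indeed, any two neurons can be joined to $x_1$ and $x_2$ by disjoint paths. Setting all other weights to zero shows that the Jacobian of their pre-activations with respect to $x_1,x_2$ is a non-zero analytic function of the inputs and the parameters.

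\subsection{The lower bound}
Suppose a student of width at most $k$ with $D$ hidden layers computes $F$ on an open set. By Theorem \ref{main-single} there is a linear simulation.

Write $z_v=z_{v1}$ and $E_v=\Span\{z_v,e_v\}$. It is convenient to add a layer $L+1$ consisting of one formal neuron $o$, with $z_o=z_\out$ and a new basis vector $e_o$. The space $E$ is the direct sum of the spans $E^l$ of the basis vectors of the layers, $E^0$ corresponding to the inputs. Each $E_A$ is the direct sum of its intersections with the $E^l$. Our condition on the weights gives:
\begin{itemize}
\item[$(\ast)$] In $E^0$, any $n$ or fewer of the $z_v$ of layer $1$ are independent. In $E^l$ for $1\leq l\leq L$, any $m$ or fewer vectors among the $e_v$ of layer $l$ and the $z_v$ of layer $l+1$ are independent.
\end{itemize}

\begin{lemma}\label{sequence}
There are neurons $v_1,\dots,v_T\in V$ with $T\leq kD$, including all neurons of layer $L$, and subspaces $S_1,\dots,S_{T+1}$ of dimension at most $k$, such that with $v_{T+1}=o$
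$$
S_t\cap E_{v_t}\neq0\quad(t\leq T+1),\qquad\qquad S_{t+1}\subseteq S_t+E_{v_t}\quad(t\leq T).
$$
\end{lemma}

\begin{proof}
If $A\subseteq V$ has $\alpha_l$ elements in layer $l$, then by $(\ast)$
$$
\dim E_A-|A|=\min(n,\alpha_1)+\sum_{l=1}^{L-1}\min(m-\alpha_l,\alpha_{l+1}).
$$
This is at least $2$ if $|A|\geq2$: either the lowest occupied layer contributes at least $2$, or it has one element and both it and the next occupied layer contribute. At a free node of the student $\dim U_w\leq1$, so \eqref{sim} forces $|A_w|\leq1$. If $A_w=\emptyset$ then $b_w\in U_w$. If $A_w=\{v\}$ then $E_v=U_w+\R\eps_v$, so $U_w$ is a line in $E_v$ and $b_w\in E_v$.

Go through the student's neurons one at a time, layer after layer. At each moment, take the span of the output vectors of the neurons of the current layer that have been treated and of the input vectors of those that have not. This space has dimension at most $k$. It can only shrink when we treat a neuron with $A_w=\emptyset$ or pass to the next layer. Let $v_1,\dots,v_T$ be the successive elements of the non-empty sets $A_w$. Let $S_t$ be the space just before $v_t$ is met, and let $S_{T+1}$ be the final space, which contains $z_\out$. The displayed conditions hold.

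Finally, \eqref{sim} shows inductively that $z_\out$ lies in the span of $E^0$ and $\eps_{v_1},\dots,\eps_{v_T}$. Since the output weights are non-zero, every neuron of layer $L$ occurs.
\end{proof}

For $j\geq t$, put $B_j=E_{v_t}+\dots+E_{v_{j-1}}$, and call the index $j$ \textit{new from} $t$ if $E_{v_j}\cap B_j=0$. Set $h=\lceil m/5\rceil$, so that $h\geq2k$ and $2h+k<m$.

\begin{lemma}\label{new}
Let $J$ be an interval of indices starting at $t$.
\begin{enumerate}[\rm(1)]
\item At most $k$ indices are new from $t$.
\item Let $1\leq l\leq L$. If at most $2h$ distinct neurons of layer $l$ occur in $J$, then the first occurrence in $J$ of each neuron of layer $l+1$ is new from $t$.
\item The first occurrences in $J$ of the first $n$ distinct neurons of layer $1$ (of all of them, if there are fewer) are new from $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) As $S_j\subseteq S_t+B_j$, some non-zero vector of $E_{v_j}$ has the form $b'+b''$ with $b'\in S_t$ and $b''\in B_j$. Then $b'\in S_t\cap B_{j+1}$, and $b'\notin B_j$ if $j$ is new. So the increasing chain of subspaces $S_t\cap B_j$ of $S_t$ grows at each new index.

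(2) Use descending induction on $l$, and treat the first occurrences $j$ in increasing order. Let $\alpha_i$ count the distinct neurons of layer $i$ occurring in $[t,j-1]$. The earlier first occurrences are new, so $\alpha_{l+1}\leq k$ by (1). Hence $\alpha_l+\alpha_{l+1}<m$, and $z_{v_j}\notin B_j$ by $(\ast)$. If $l=L$, clearly $e_{v_j}=e_o\notin B_j$. If $l<L$, the statement for $l+1$ applied to $[t,j-1]$, together with (1), gives $\alpha_{l+2}\leq k$. Then $\alpha_{l+1}+\alpha_{l+2}<m$, and again $e_{v_j}\notin B_j$. Since $B_j$ splits along the layers, $j$ is new.

(3) The argument is the same, with $z_{v_j}\notin B_j$ now following from $\alpha_1<n$.
\end{proof}

Call an interval an \textit{$l$-block} if exactly $h$ distinct neurons of layer $l$ occur in it. We construct nested $l$-blocks $J_L\supseteq\dots\supseteq J_1$ and positive integers $\beta_{L-1},\dots,\beta_1$. Let $J_L$ be an $L$-block ending at $T$.

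Given $J_{l+1}$, cut it from left to right into intervals $P_1,\dots,P_q$, where all but the last are $l$-blocks and the last contains at most $h$ distinct neurons of layer $l$. Let $\gamma_i$ be the number of distinct neurons of layer $l+1$ in $P_i$. By Lemma \ref{new}, $\gamma_1\leq k\leq h/2$. Thus $\sum_{i\geq2}\gamma_i\geq h/2$, whereas $\sum_{i\geq2}|P_{i-1}|\leq|J_{l+1}|$. So for some $i\geq2$ we have $\gamma_i\geq1$ and $|P_{i-1}|/\gamma_i\leq2|J_{l+1}|/h$. Put $J_l=P_{i-1}$ and $\beta_l=\gamma_i$. Then
\begin{equation}\label{growth}
|J_{l+1}|\geq\frac{h}{2\beta_l}\,|J_l|.
\end{equation}
For any $t\in J_l$, the interval from $t$ to the end of $P_i$ contains at most $2h$ distinct neurons of layer $l$. Hence at least $\beta_l$ indices belonging to layer $l+1$ are new from $t$.

Now let $t$ be the first index of $J_1$; it lies in every $J_l$. Besides the indices just found, $T+1$ is new from $t$ by Lemma \ref{new}(2), and so are $\min(n,h)$ indices of layer $1$ by Lemma \ref{new}(3). Their total number is at most $k$. As $h>k$, this means
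$$
n+\beta_1+\dots+\beta_{L-1}+1\leq k.
$$
In particular $k\geq n+L$. Furthermore, $|J_1|\geq h$, so \eqref{growth} and the inequality of arithmetic and geometric means give
$$
kD\geq T\geq h\prod_{l=1}^{L-1}\frac{h}{2\beta_l}\geq h\left(\frac{h(L-1)}{2(k-n)}\right)^{L-1}\geq\frac m5\left(\frac{mL}{20(k-n)}\right)^{L-1}.
$$
Since $5\leq5^{L-1}$, the lower bound in \eqref{tradeoff} follows.

\subsection{The upper bound}
Let $k\geq n+L$ and $\beta=\lfloor(k-n)/L\rfloor\geq1$. We work near a point where $\sigma'(\zeta_v)\neq0$ for all $v$ in layer $1$. Regard the positions in a layer of the student as channels, which carry their content through the identity activation unless stated otherwise. Reserve $n+\beta-1$ channels for layer $1$ of the teacher, $\beta$ channels for each of the layers $2,\dots,L$, and one for the output. This uses $n+L\beta\leq k$ channels.

We describe a procedure $\Pi_l$, taking $d_l$ layers, that adds prescribed linear combinations of the outputs of layer $l$ to the channels of layer $l+1$.
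\begin{itemize}
\item For $\Pi_1$, cover layer $1$ by batches of exactly $n+\beta-1$ neurons, giving weight zero to repetitions. One layer evaluates a batch. The next one adds the results to the channels of layer $2$, and applies local inverses of $\sigma$ in the first $n$ channels. By $(\ast)$ these channels then hold affine coordinates on $\R^n$, from which any further batch can be evaluated. Thus $d_1=2\lceil m/(n+\beta-1)\rceil$.
\item For $\Pi_l$ with $l\geq2$, split layer $l$ into $q=\lceil m/\beta\rceil$ batches of at most $\beta$ neurons. For each batch, start with zeros in the channels of layer $l$ and run $\Pi_{l-1}$. One more layer adds the biases and applies $\sigma$. Another adds the results to the channels of layer $l+1$ and resets those of layer $l$. Thus $d_l=q(d_{l-1}+2)$.
\end{itemize}
The procedure $\Pi_L$ computes $F$ up to the output bias. As $q\geq2$, we have $d_l+4\leq q(d_{l-1}+4)$, and so $d_L\leq q^{L-1}(d_1+4)$. Here $q\leq2m/\beta\leq4mL/(k-n)$. Also $k<n+L(\beta+1)\leq2L(n+\beta-1)$, whence $d_1+4\leq4Lm/k+6\leq5Lm/k$. Since $5L\leq10^{L-1}$, this proves the upper bound in \eqref{tradeoff} and finishes the proof of Theorem \ref{main-width}. \qed

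\begin{remark}
The lower bounds apply in particular to students that use only GELU. For these, width $2(n+L)+1$ suffices on all of $\R^n$. Take $\beta=1$, keep the inputs in $n$ channels instead of inverting, evaluate layer $1$ in one extra neuron, and realize each channel by two neurons through $\sigma(t)-\sigma(-t)=t$.
\end{remark}

\section{The complexity of comparing architectures}\label{sec-complexity}

\begin{proof}[Proof of Theorem \ref{main-complexity}]
Encode the sets $A_w$ by variables equal to $0$ or $1$, and introduce variables for the coefficients of the linear combinations in \eqref{sim}. Definition \ref{def-sim} becomes a system of polynomial equations of polynomial size, so the problem is in $\exists\R$.

It is $\exists\R$-complete to decide whether a matroid of rank three on $\{1,\dots,m\}$, given by its list of bases, is representable over $\R$ \cite[Theorem 1]{KMM}. From such a matroid we build two architectures with inputs $\xi_1,\xi_2,\xi_3$, $\eta_1,\dots,\eta_m$ and $t_1,\dots,t_q$. The student has nodes $B_i=B_i(\eta_i,\xi_1,\xi_2,\xi_3)$. We list $q$ \textit{demands} $(P_j,d_j)$, each consisting of a set of vertices and an input:
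\begin{itemize}
\item for each basis $Q$ and each $r\in\{1,2,3\}$, the pair $\big(\{B_i,\eta_i:i\in Q\},\ \xi_r\big)$;
\item for each circuit $C$ with $|C|\leq3$ and one chosen $i_0\in C$, the pair $\big(\{B_i:i\in C\}\cup\{\eta_i:i\in C,\,i\neq i_0\},\ \eta_{i_0}\big)$.
\end{itemize}
The teacher and the student are, respectively,
$$
f_0\big(f_1(t_1,d_1),\dots,f_q(t_q,d_q)\big)\qquad\text{and}\qquad D_0\big(D_1(t_1,P_1),\dots,D_q(t_q,P_q)\big).
$$
Both have polynomial size, and each node has fewer than $n=3+m+q$ inputs.

Suppose linear forms $\ell_i(\xi)$ represent the matroid, and put $B_i=\eta_i+\ell_i(\xi)$. Each $d_j$ is then a linear combination of the outputs of $P_j$. So $\cS$ computes every function of $\cT$, and $\cT\preceq\cS$ by Theorem \ref{main}.

Conversely, take a linear simulation. By \eqref{sim2} we may perturb the slopes so that none is zero. Let $\pi$ be the projection of $E$ onto the span of the inputs along $I_V$. By \eqref{sim}, both $\pi(b_w)$ and $\pi(E_{A_w})$ lie in $\pi(U_w)$. In particular they involve only inputs from which $w$ can be reached. Also, \eqref{sim} shows that $b_\out=e_{f_0}$ is a combination of inputs and of vectors $\eps_v$ with $v\in\bigcup A_w$. Hence $f_0\in A_w$ for some $w$.

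For this $w$, the space $\pi(U_w)$ contains the $q$ independent vectors $\pi(e_{f_j})=a_jt_j+a_j'd_j$, where $a_j,a_j'\neq0$. So $w$ is reached from every $t_j$, that is, $w=D_0$. The $q$ vectors $\pi(b_{D_j})$ span $\pi(U_{D_0})$, and must therefore form a basis of the span of the $\pi(e_{f_j})$. As $\pi(b_{D_j})$ involves no $t_i$ with $i\neq j$, it is a non-zero multiple of $\pi(e_{f_j})$. Discarding the $t_j$-coordinate, we find that
$$
d_j\in\Span\{\pi(b_w):w\in P_j\}.
$$
Write $\pi(b_{B_i})=\alpha_i\eta_i+\ell_i(\xi)$. The demands of a basis $Q$ show that the forms $\ell_i$ with $i\in Q$ span all linear forms in $\xi$. In the demand of a circuit $C$, the coefficient of $\pi(b_{B_{i_0}})$ cannot vanish, so the $\ell_i$ with $i\in C$ are dependent. Every triple that is not a basis contains such a circuit. Thus the $\ell_i$ represent the matroid.

For the last assertion, use the matroid of the nine inflection points of a smooth complex plane cubic. The line through any two of them contains a third, so by the Sylvester--Gallai theorem it is not representable over $\R$. Hence $\cT\not\preceq\cS$. Its complex representation, however, lets $\cS$ compute every polynomial superposition on $\cT$ by means of complex polynomials. An algebraic PDE valid for $\cS$ is a polynomial identity in the Taylor coefficients of the node functions, and so remains valid for complex coefficients. It therefore holds for all polynomial superpositions on $\cT$. Since it involves only finitely many derivatives, it holds for all smooth ones.
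\end{proof}

\section{Conclusion}\label{sec-conclusion}
Whether one smooth architecture reproduces another is, on its face, a question about the solvability of a functional equation in unknown functions. For generic teachers and for GELU teachers we reduced it to the existence of a finite configuration of vectors. The reason is that a change in one node function of the teacher can be absorbed entirely by those nodes of the student whose inputs determine its arguments. Lower bounds against arbitrary smooth activations thereby become dimension counts. For multi-layer perceptrons these counts give the exact width threshold $n+L$, and the required depth up to an absolute constant in the base of the exponential.

\section{Future directions}\label{sec-future}
Our results concern exact and local computation, and they leave the following questions open.
\begin{enumerate}
\item \textit{Do the lower bounds of Theorem \ref{main-width} persist if $F$ only has to be a $C^\infty$ limit of functions computed by one fixed student?} Our proofs use an exact identity between the two outputs.
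\item \textit{What is the criterion for $\tanh$ or SiLU teachers?} The argument of \S\ref{sec-gelu} depends on \eqref{bracket}. For activations built from the exponential, the addition theorem produces imitations that are not linear simulations, as the identity in the introduction shows.
\item \textit{How large is the order of the PDE in Theorem \ref{main}(b)?} The proof gives no bound.
\end{enumerate}

\appendix

\section{Technical proofs}\label{Proofs}

\begin{proof}[Proof of Lemma \ref{vertical}]
Exterior differentiation of $\dd h=\sum_ph_p\,\dd u_p$ gives $\sum_p\dd h_p\wedge\dd u_p=0$. By Cartan's lemma, $\dd h_p=\sum_qh_{pq}\,\dd u_q$ with $h_{pq}=h_{qp}$; in particular $h_p\in C(W)$. Since $\delta$ commutes with the $\partial_i$,
$$
\dd(\delta^\bu h)=\sum_p\delta h_p\,\dd u_p-\sum_q\delta u_q\,\dd h_q=\sum_p(\delta^\bu h_p)\,\dd u_p.
$$
Hence $\delta^\bu h\in C(W)$ and $(\delta^\bu h)_p=\delta^\bu h_p$. The Leibniz rule is immediate. Applying the formula $\delta h=\delta^\bu h+\sum_ph_p\,\delta u_p$ twice yields
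$$
\delta_1\delta_2h=\delta_1^\bu\delta_2^\bu h+\sum_ph_p\,\delta_1\delta_2u_p+\sum_p\big(\delta_2^\bu h_p\,\delta_1u_p+\delta_1^\bu h_p\,\delta_2u_p\big)+\sum_{p,q}h_{pq}\,\delta_1u_q\,\delta_2u_p.
$$
The last two sums are symmetric in $\delta_1$ and $\delta_2$, so they cancel in the bracket.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
We may assume that $q\geq1$ and that no $\mu_i$ is zero. Let $\cD=K[\partial_1,\dots,\partial_n]$ be the ring of linear differential operators, filtered by order. Its associated graded ring is the Noetherian ring $K[\xi_1,\dots,\xi_n]$ of symbols. Choose a vector field $X_i\in\sum_jK\partial_j$ on which all forms of $W_i$ vanish and with $X_iu\neq0$. The operator $L_i=X_i\circ\mu_i^{-1}$ annihilates $\mu_iC(W_i)$, and its symbol does not vanish at $\dd u$. We look for a common left multiple of the $L_i$ with the latter property.

Let $M=\bigoplus_i\cD/\cD L_i$, with the filtration $M_j$ by order, and let $\mathbf{1}=(1,\dots,1)\in M_0$. The graded module of $\cD\mathbf{1}$ for the induced filtration is a submodule of $\operatorname{gr}M$. It is therefore generated by the classes of finitely many elements $P_\nu\mathbf{1}$. If $c$ is the largest order of the $P_\nu$, induction on $j$ shows that each element of $\cD\mathbf{1}\cap M_j$ has the form $P'\mathbf{1}$ with $P'$ of order at most $j+c$.

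The symbol of $Q=L_1\cdots L_q$ annihilates $\operatorname{gr}M$, so $QM_j\subseteq M_{j+q-1}$. Consequently $Q^{c+1}\mathbf{1}=P'\mathbf{1}$ for some $P'$ of order at most $(c+1)(q-1)+c=(c+1)q-1$. The operator $P=Q^{c+1}-P'$ lies in every $\cD L_i$ and thus annihilates $\sum_i\mu_iC(W_i)$. It has order $r=(c+1)q$ and the same symbol as $Q^{c+1}$.

Finally, $u^{-N}P(u^N)$ is a polynomial in $N$ with coefficients in $K$. The coefficient of $N^r$ is $u^{-r}$ times the value of the symbol of $P$ at $\dd u$, which is non-zero. So $P(u^N)=0$ for only finitely many $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pairwise}]
We first show that $\widehat K$ is an injective left module over $\cD=\widehat K[\partial_1,\dots,\partial_n]$. By Baer's criterion, given a left ideal $I$ and a $\cD$-linear map $\varphi:I\to\widehat K$, we need $h\in\widehat K$ with $Ph=\varphi(P)$ for all $P\in I$. This is a finite system, as $\cD$ is Noetherian. It has a solution in the module
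$$M=(\widehat K\oplus\cD)/\{(\varphi(P),-P):P\in I\},$$
which contains $\widehat K$. Take the symmetric algebra of $M$ over $\widehat K$, and identify the element $1\in\widehat K\subseteq M$ with the unit. The result is a polynomial ring over $\widehat K$ that contains $M$ and carries commuting derivations $\partial_i$. The system is solvable in its fraction field, hence in $\widehat K$.

Complete $\zeta,\bu$ by some of the $x_j$ to a tuple $t_1=\zeta,t_2,\dots,t_n$ with independent differentials. Let $D_1,\dots,D_n\in\sum_jK\partial_j$ be the vector fields with $D_it_j=1$ for $i=j$ and $0$ otherwise. They commute, since their brackets are vector fields annihilating all $t_j$, and they generate the same ring $\cD$. Let $C$ be the kernel of $D_1$ in $\widehat K$. It is stable under all $D_i$, and it contains $\R$ and every element whose differential lies in the span of $\dd\bu$.

On $R$, the derivation $D_1$ acts as $\dd/\dd\zeta$ and the other $D_i$ vanish. Elements of $R$ that are linearly independent over $\R$ have a non-zero Wronskian, so they remain independent over $C$. The compositum $K_1=CR$ is thus the fraction field of $C\otimes_\R R$. Extending $\tau$ by zero on $C$ gives a derivation of $K_1$ that commutes with all $D_i$.

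Next we extend it to $\widehat K$. Let $\Omega$ be the space of K\"ahler differentials of $\widehat K$ over $\Q$, with universal derivation $\mathbf{d}$. It is a left $\cD$-module through
$$D_i(a\,\mathbf{d}b)=(D_ia)\,\mathbf{d}b+a\,\mathbf{d}(D_ib).$$
In characteristic zero, $\widehat K\otimes_{K_1}\Omega_{K_1/\Q}$ is a submodule of $\Omega$. Derivations with values in $\widehat K$ that commute with the $D_i$ correspond exactly to $\cD$-linear maps from these modules to $\widehat K$. By injectivity, our derivation extends to a derivation $\tilde\delta$ of $\widehat K$ commuting with the $D_i$.

Put $\delta=\tilde\delta-\sum_j(\tilde\delta x_j)\,\partial_j$. It annihilates $\R$ and the $x_j$. Each $\partial_i$ is a $\widehat K$-linear combination of $D_1,\dots,D_n$, so $[\delta,\partial_i]$ is a vector field. As it annihilates all $x_j$, it is zero. Thus $\delta$ is a variation. The expressions defining $\delta^\bu$ and $\delta^\zeta$ do not change when a vector field is added to $\delta$, so they may be computed from $\tilde\delta$. Since $\tilde\delta$ annihilates $C$ and $\zeta$, we get $\delta^\bu=0$ and $\delta^\zeta|_R=\tau$.
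\end{proof}

\end{document}
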